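# Frequentist Multiplicity Control by Type II Maximum Likelihood Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal vector with known but arbitrary covariance is tested for the presence of a signal. Multiplicity is handled through the prior, whose scale is fitted by Type II maximum likelihood. We prove that, for every symmetric prior in every dimension, the maximized Bayes factor reaches $K$ with null probability at most $1/K$. This bound is sharp, and it fails without symmetry. When the size of the signal has a continuous prior, the bound improves by a factor of order $\log K$, and the worst case over all numbers of hypotheses and all covariances is, to first order, a single test. For the usual sparse priors, independence is shown to be exactly least favorable for power, at every level and in every dimension.

## 1 Introduction

A search through many channels will produce false alarms unless the size of the search is taken into account. Frequentist corrections act on the critical value, and the right correction depends on the joint distribution of the test statistics. A Bayesian analysis instead divides prior probability among the hypotheses [15], without reference to their dependence.

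Chang and Berger [3] proposed exploiting this difference: construct the Bayes test, and then check that it is a good frequentist test. They did so for $n$ mutually exclusive hypotheses about equicorrelated normal observations. With the signal variance estimated by Type II maximum likelihood, they obtained a false positive probability (FPP) of order $1/\log n$ as $n\to\infty$. They also found that high correlation increases power. Both calculations use the one-factor form of the noise. Here we carry out their proposal for every covariance matrix and every finite $n$.

Let
$$X\sim N_n(\theta,\Sigma),$$
with $\Sigma$ known and positive definite. The null model is $M_0:\theta=0$. Under the alternative $\theta=\tau\xi$, where $\xi$ has prior $\pi$ and the scale $\tau\ge0$ is unknown. Write $B_\tau$ for the Bayes factor against $M_0$ and $\hat B=\sup_\tau B_\tau$ for its Type II maximum likelihood version. There are three main results.

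1. If $\xi$ and $-\xi$ have the same law, then
$$P_0(\hat B\ge K)\le 1/K\qquad(K\ge1).\tag{1}$$
Thus $1/\hat B$ is a valid $p$-value, although the prior was tuned on the data being tested.
2. For mutually exclusive hypotheses and a normally distributed signal,
$$\sup_{n,\Sigma}P_0(\hat B\ge K)=\frac{1+o(1)}{\sqrt{2\pi e}\,K\log K}\qquad(K\to\infty).\tag{2}$$
A single test has the same tail. An explicit version shows that $\hat B\ge5.5$ is significant at level $0.05$ for all $n$ and $\Sigma$.
3. For this prior, and for the usual priors allowing several signals, the Bayes test has at least as much power under any correlation matrix as under independence.

For fixed $\tau$, the analogue of (1) is Markov's inequality. That argument does not apply to $\hat B$. Already for one observation and a normal prior, $\hat B=e^{(x^2-1)/2}/|x|$ when $|x|>1$, and this has infinite null expectation. The closest statistical result we know is that of Ming et al. [11]. They prove the bound $1/K$ for $\sup_\lambda\prod_i(1-\lambda+\lambda E_i)$ when the $E_i$ are independent, or more generally co-valid, e-values. Our Bayes factors have no product structure.

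The family $B_\tau$ is an orbit of the Ornstein–Uhlenbeck semigroup, so results from analysis are also relevant. The recent dimension-free maximal inequality of [9] implies $P_0(\hat B\ge K)\le C/K$ for an absolute constant $C$. By Theorem 3.4 below, no inequality valid for all priors can give $C=1$. For fixed $\tau$, Eldan and Lee [4] and Lehec [10] improve Markov's inequality, the latter to $C/(K\sqrt{\log K})$. This settled the Gaussian case of a conjecture of Talagrand [17], who had obtained a nearly logarithmic gain for a time-averaged operator on the cube. We show that no gain survives maximization in general, whereas a full logarithm is gained in (2).

Our proof of (1) uses the monotonicity theorem behind Royen's Gaussian correlation inequality [8, 14]. Jin, Ke and Wang [6] use that inequality to bound the size of other tests. On the question of power, Hall and Jin [5] showed that correlation helps asymptotically for structured covariance matrices, and Kotekal and Gao [7] found minimax rates under equicorrelation. Our comparison needs neither asymptotics nor structure.

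Section 2 sets up the test. Sections 3, 4 and 5 prove the three results in turn. The Appendix states the facts quoted from the literature and gives one construction.

## 2 The Bayesian Test

Put $Z=\Sigma^{-1/2}X$ and $T=\Sigma^{-1/2}\xi$. Under $M_0$, the vector $Z$ has the standard normal law $\gamma$, and
$$B_\tau(z)=E\exp\{\tau\langle T,z\rangle-\tau^2|T|^2/2\},\tag{3}$$
the expectation being over the prior. If $M_0$ has prior probability $r$, maximizing the marginal likelihood over $\tau$ amounts to maximizing $B_\tau$. The resulting posterior probability is
$$\hat P(M_0\mid x)=\Big(1+\frac{1-r}{r}\,\hat B\Big)^{-1}.$$
The test therefore declares a signal when $\hat B\ge K$, and its FPP is $P_0(\hat B\ge K)$.

The prior is *symmetric* if $\xi$ and $-\xi$ have the same law. In the *mutually exclusive model*, $\xi=\eta e_J$. Here $e_J$ is a randomly chosen coordinate vector, and $\eta$ is an independent real variable whose law is called the *slab*. In [3], $J$ is uniform and the slab is normal.

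Throughout, $\phi$ and $\Phi$ denote the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Lemma 2.1.** *The function $B_\tau(z)$ is continuous in $(\tau,z)$, is smooth and convex in $z$, and satisfies $B_\tau(0)\le1$. It is even in $z$ if the prior is symmetric. The function $\hat B$ is finite and convex. If $\hat B(z)>1$, the supremum is attained at some $\hat\tau\in(0,\infty)$.*

*Proof.* The integrand in (3) is convex in $z$ and equals $\exp\{|z|^2/2-|z-\tau T|^2/2\}$. It and its $z$-derivatives are bounded uniformly in $\tau T$ when $z$ ranges over a compact set. The statements about $B_\tau$ follow, as do the convexity and finiteness of $\hat B$. Finally, $B_0=1$, and dominated convergence gives $B_\tau(z)\to P(T=0)\le1$ as $\tau\to\infty$. ∎

## 3 False Positive Probability

### 3.1 A comparison with optional stopping

Let $W$ be standard Brownian motion in $\mathbb R^n$, and set
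$$\Lambda_t=E\exp\{\langle T,W_t\rangle-t|T|^2/2\},$$
where the expectation is over $T$ only. This is the Bayes factor of an experimenter who keeps the prior fixed and collects data sequentially. It is a nonnegative martingale with mean one [13]. The next theorem says that tuning the prior on fixed data causes no more false positives than stopping this experiment at will.

**Theorem 3.1.** *Let the prior be symmetric. For every countable $S\subset(0,\infty)$ and every boundary $K(\cdot)\ge1$,*
$$P_0\{B_\tau>K(\tau)\text{ for some }\tau\in S\}\le P\{\Lambda_{\tau^2}>K(\tau)\text{ for some }\tau\in S\}.\tag{4}$$
*In particular, (1) holds for every $n$ and $\Sigma$.*

*Proof.* It suffices to prove (4) for a finite set $\tau_1<\dots<\tau_m$. By Lemma 2.1, the sets
$$C_j=\{z:B_{\tau_j}(z)\le K(\tau_j)\}$$
are nonempty, closed, symmetric and convex.

Given $\rho\in[0,1]^{m-1}$ and independent standard normal vectors $N_1,\dots,N_m$, define
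$$Z_1=N_1,\qquad Z_{j+1}=\rho_jZ_j+\sqrt{1-\rho_j^2}\,N_{j+1},$$
and let $F(\rho)=P(Z_j\in C_j\text{ for all }j)$. For $i<j$,
$$\operatorname{Cov}(Z_i,Z_j)=\rho_i\cdots\rho_{j-1}\,I.$$

Fix $k$ and split the chain into the blocks $(Z_1,\dots,Z_k)$ and $(Z_{k+1},\dots,Z_m)$. The covariance within each block does not involve $\rho_k$. The covariance between the blocks is $\rho_k$ times its value at $\rho_k=1$. Both $C_1\times\dots\times C_k$ and $C_{k+1}\times\dots\times C_m$ are symmetric and convex. Royen's theorem (Fact 7.1) therefore shows that $F$ is nondecreasing in $\rho_k$. Raising the coordinates one at a time gives
$$F(\rho)\le F(1,\dots,1)=\gamma(C_1\cap\dots\cap C_m).\tag{5}$$

Now take $\rho_j=\tau_j/\tau_{j+1}$. The chain then has the same covariance, and hence the same law, as $(W_{\tau_j^2}/\tau_j)_{j\le m}$. Moreover,
$$B_{\tau_j}(W_{\tau_j^2}/\tau_j)=\Lambda_{\tau_j^2}.$$
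Taking complements in (5) proves (4).

For a constant boundary and $S$ the positive rationals, continuity in $\tau$ and Ville's inequality (Fact 7.2) give $P_0(\hat B>K)\le1/K$. Applying this at thresholds increasing to $K$ gives (1). ∎

**Corollary 3.2.**

*(a) For an arbitrary prior, $P_0(\hat B\ge K)\le2/K$.*

*(b) In the mutually exclusive model, (1) still holds if the Bayes factor is maximized over all symmetric slabs.*

*Proof.* For (a), the Bayes factor is at most twice the one obtained by giving $\xi$ an independent random sign. For (b), every symmetric slab is a mixture of the two-point slabs $\pm\tau$. The maximum over symmetric slabs therefore equals $\hat B$ for the slab $\pm1$. ∎

**Remark 3.3.** The statistic $2\log\hat B$ is the likelihood ratio statistic for the scale of a random effect. By (1), its null law is stochastically no larger than $\chi^2_2$, for any symmetric distribution of the effect.

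It matters that the channels share one scale. Suppose instead that each of $n$ independent, equally weighted channels has its own fitted normal slab. The Bayes factor is then an average of i.i.d. variables with infinite mean, so the FPP tends to one at every fixed threshold.

### 3.2 Sharpness and the role of symmetry

**Theorem 3.4.** *Let $K>1$.*

*(a) In the mutually exclusive model with $J$ uniform and slab $\pm1$, the supremum of $P_0(\hat B\ge K)$ over $n$ and over correlation matrices $\Sigma$ equals $1/K$.*

*(b) There is an asymmetric prior for which $P_0(\hat B\ge K)>1/K$.*

*Proof.* (a) Fix $\varepsilon>0$. Lemma 7.4 provides a finitely supported symmetric $T$ and a finite set $S$ with
$$P_0\Big(\max_{\tau\in S}B_\tau>K\Big)>1/K-\varepsilon.\tag{6}$$
This inequality survives perturbations of the $B_\tau$, $\tau\in S$, that are sufficiently small in probability. We may thus take the weights of the prior to be rational. Then $T$ is a random sign times a uniform draw from a finite list of vectors. It remains to realize this prior approximately in the mutually exclusive model.

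Repeat each entry of the list $\ell\ge2$ times. Call the resulting vectors $t_1,\dots,t_n$, let $G$ be their Gram matrix, and put $A=(I+\ell^2G)^{-1}$. Let $Q$ be the orthogonal projection onto the vectors that are constant on each group of $\ell$ copies. The range of $Q$ contains that of $G$, so $I-Q\preceq A\preceq I$. Since $Q_{ii}=1/\ell$, the numbers $d_i=A_{ii}^{1/2}$ satisfy $1-1/\ell\le d_i^2\le1$.

With $\Delta=\operatorname{diag}(d_i)$, the matrix $\Sigma=\Delta^{-1}A\Delta^{-1}$ is a correlation matrix. Under the null, $\Sigma^{-1}X$ has covariance $\Delta(I+\ell^2G)\Delta$. The Bayes factors at the scales $\tau/\ell$ can therefore be represented jointly as
$$\frac1n\sum_{i=1}^n\cosh\big\{\tau d_i(\langle t_i,Z\rangle+N_i/\ell)\big\}\exp\big\{-\tau^2d_i^2(|t_i|^2+\ell^{-2})/2\big\},$$
where $Z$ and the scalars $N_i$ are independent and standard normal. As $\ell\to\infty$, the $i$th summand differs from $\cosh(\tau\langle t_i,Z\rangle)e^{-\tau^2|t_i|^2/2}$ by $o(1)$ in $L^1$, uniformly in $i$. The average converges in $L^1$ to the $B_\tau$ of (6). Together with (1), this proves (a).

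(b) Let $T_k$ and $S_k$ be as in Lemma 7.4, and fix $a>0$. Take $\Sigma=I$, and let $T$ equal
$$(a,T_k,0)\quad\text{or}\quad L^{-1}(-a,0,T_k),$$
each with probability $1/2$. At scales in $S_k$, the contribution of the second component to the Bayes factor tends to $1/2$ as $L\to\infty$. At scales in $LS_k$, the contribution of the first is nonnegative.

Let $L\to\infty$ and then $k\to\infty$. The lower limit of $P_0(\hat B>K)$ is at least the probability that
$$\max\{(1+U_+Y)/2,\ U_-Y'/2\}>K.$$
Here $U_\pm=e^{\pm aN-a^2/2}$, the variables $N,Y,Y'$ are independent, $N$ is standard normal, and $Y,Y'$ have tail $1/y$ for $y\ge1$. This probability equals $E(p_++p_--p_+p_-)$, where
$$p_+=\min\{1,U_+/(2K-1)\},\qquad p_-=\min\{1,U_-/(2K)\}.$$
Since $2K-1>1$, removing the truncations changes the expectation by $O(e^{-c/a^2})$ as $a\to0$, for some $c>0$. Using $EU_\pm=1$ and $U_+U_-=e^{-a^2}$, we obtain
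$$\frac1K+\frac{1-e^{-a^2}}{2K(2K-1)}+O(e^{-c/a^2}).$$
This exceeds $1/K$ for small $a$. ∎

## 4 Continuous Priors for the Size of the Signal

The extremal priors above specify the size of the signal exactly, given $\tau$. Priors used in practice spread it out, and much smaller critical values are then valid.

**Definition 4.1.** A prior has *amplitude bound* $\kappa$ if $\xi=RV$, where $R>0$, $V$ is a nonzero random vector, and the conditional law of $\log R$ given $V$ has a density bounded by $\kappa$.

In the mutually exclusive model with symmetric slab density $g$, one can take $\kappa=2\sup_{x>0}xg(x)$, whatever the law of $J$. This gives $\kappa=\sqrt{2/(\pi e)}$ for the normal slab and $\kappa=1$ for the uniform slab.

Several signals are also allowed. A mixture of centered normal laws of ranks between $1$ and $s$ can be written as $\xi=A\eta$, with $\eta\sim N_s(0,I)$ and $A$ an independent random matrix. Taking $R=|\eta|$ gives $\kappa=2(s/2e)^{s/2}/\Gamma(s/2)$.

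**Theorem 4.2.** *Let the prior be symmetric with amplitude bound $\kappa$. For $0<\alpha<1/2$, put*
$$K_\alpha=2+\kappa\int_0^{z_\alpha}\frac{dy}{\phi(y)}.\tag{7}$$
*Then $P_0(\hat B\ge K_\alpha)\le\alpha$ for every $n$ and $\Sigma$.*

The proof bounds the gradient of $\hat B$ by integrating along lines, an idea related to Ball's estimate of Gaussian surface area [1]. It then applies Talenti's level-set argument [18], started at the median bound supplied by Theorem 3.1.

*Proof.* Definition 4.1 is preserved by invertible linear maps, and the length of $V$ can be absorbed into $R$. We may therefore write $T=RV$ with $|V|=1$.

*Step 1: a pointwise bound.* The convex function $\hat B$ is differentiable almost everywhere. Let $z$ be a point of differentiability with $\hat B(z)>1$, and let $\hat\tau$ attain the supremum there. The nonnegative function $\hat B-B_{\hat\tau}$ vanishes at $z$. Hence
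$$\nabla\hat B(z)=\nabla B_{\hat\tau}(z)=E\left[V\,\frac{E\{\hat\tau R\,\phi(\langle V,z\rangle-\hat\tau R)\mid V\}}{\phi(\langle V,z\rangle)}\right].$$
Given $V$, the density of $\hat\tau R$ at $u$ is at most $\kappa/u$. The inner expectation therefore lies in $[0,\kappa]$. Taking the inner product with $\nabla\hat B(z)$ gives
$$|\nabla\hat B(z)|^2\le\kappa\,E\left[\frac{\langle V,\nabla\hat B(z)\rangle_+}{\phi(\langle V,z\rangle)}\right].\tag{8}$$

*Step 2: integration along lines.* Let $1<a<b$ and fix a unit vector $v$. Write $z=w+yv$ with $w\perp v$, and put $f_w(y)=\hat B(w+yv)$. Since $f_w$ is convex, its increasing part crosses each level at most once. Thus
$$\int_{\{a<\hat B\le b\}}\frac{\langle v,\nabla\hat B\rangle_+}{\phi(\langle v,z\rangle)}\,d\gamma=\int_{v^\perp}\int_{\{a<f_w\le b\}}(f_w')_+\,dy\,d\gamma_{v^\perp}(w)\le b-a.$$
By (8) and Tonelli's theorem,
$$\int_{\{a<\hat B\le b\}}|\nabla\hat B|^2\,d\gamma\le\kappa(b-a).\tag{9}$$

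*Step 3: isoperimetry.* Put $q(u)=P_0(\hat B>u)$ and $\zeta(u)=\Phi^{-1}(1-q(u))$. Fact 7.3, the Cauchy–Schwarz inequality and (9) give
$$\int_a^b\phi(\zeta(u))\,du\le\big[\kappa(b-a)\{q(a)-q(b)\}\big]^{1/2}.$$
Divide by $b-a$ and let $b\downarrow a$. For almost every $a>1$,
$$\phi(\zeta(a))^2\le-\kappa\,q'(a).\tag{10}$$

Theorem 3.1 gives $q(2)\le1/2$, so $\zeta(2)\ge0$. We may assume $q(K_\alpha)>0$, in which case $\zeta$ is finite on $[2,K_\alpha]$. Let $H(z)=\int_0^zdy/\phi(y)$. The function $H\circ\zeta$ is nondecreasing on this interval, and by (10) its derivative $-q'/\phi(\zeta)^2$ is at least $1/\kappa$ almost everywhere. Therefore
$$H(\zeta(K_\alpha))\ge(K_\alpha-2)/\kappa=H(z_\alpha),$$
which means $q(K_\alpha)\le\alpha$.

Finally, for $\alpha<\alpha'<1/2$ we have $P_0(\hat B\ge K_\alpha)\le q(K_{\alpha'})\le\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

**Corollary 4.3.** *In the mutually exclusive model, let the slab have a continuous symmetric density $g$ with $\kappa=2\sup_{x>0}xg(x)<\infty$. As $K\to\infty$,*
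$$\sup P_0(\hat B\ge K)=(1+o(1))\frac{\kappa}{2K\log K},$$
*where the supremum is over $n$, $\Sigma$ and the prior probabilities of the hypotheses. The same asymptotic formula holds for the single test $n=1$. In particular, (2) holds.*

*Proof.* As $\alpha\to0$, we have $H(z_\alpha)\sim1/\{z_\alpha\phi(z_\alpha)\}$, $\phi(z_\alpha)\sim\alpha z_\alpha$ and $z_\alpha^2\sim2\log(1/\alpha)$. Hence
$$K_\alpha\sim\frac{\kappa}{2\alpha\log(1/\alpha)}.\tag{11}$$
Inverting this relation gives the upper bound.

For $n=1$, fix $x>0$, let $z>0$, and choose $\tau=z/x$. With $N$ standard normal,
$$z\phi(z)B_\tau(z)=x\,Eg(x+xN/z).$$
Fatou's lemma, followed by a supremum over $x$, gives $\liminf_{z\to\infty}z\phi(z)\hat B(z)\ge\kappa/2$. It follows that $\hat B(z_{\alpha/2})\ge(1-o(1))K_\alpha$. Since $\hat B$ is nondecreasing in $|z|$, it reaches $\hat B(z_{\alpha/2})$ with probability at least $\alpha$. Inverting (11) gives the matching lower bound. ∎

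**Remark 4.4.** The first three rows below give critical values for $\hat B$ that are valid in the mutually exclusive model for all $n$ and $\Sigma$. They come from (1) and (7), rounded up. The second row uses the fact that symmetric unimodal laws are mixtures of centered uniform laws. The last row gives the exact values for one test.

| Slab fitted over | $\alpha=0.05$ | $\alpha=0.01$ | $\alpha=0.001$ |
|---|---|---|---|
| all symmetric laws | 20 | 100 | 1000 |
| all symmetric unimodal laws | 9.1 | 22.6 | 115 |
| centered normal laws | 5.5 | 12.0 | 57 |
| centered normal laws, $n=1$ | 2.1 | 6.5 | 41.4 |

**Remark 4.5.** Let $P$ be the exact $p$-value of $\hat B$, which accounts for both multiplicity and dependence. Theorem 4.2 implies $\hat B\le K_P$ when $0<P<1/2$. For the normal slab, $\kappa/2<1/e$. By (11), the calibration $\hat B\le1/(-eP\log P)$ of Sellke, Bayarri and Berger [16] therefore holds for every $n$ and $\Sigma$, once $P$ is below an absolute constant.

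## 5 The Effect of Dependence on Power

Fix $\tau>0$, and measure power by averaging over the prior of $\theta=\tau\xi$. Let $\beta_\Sigma(\alpha)$ be the smallest Type II error among tests of level $\alpha$. By the Neyman–Pearson lemma, it is attained by thresholding $B_\tau$.

Write $\xi_{-k}$ for $\xi$ with its $k$th coordinate removed. We use the following condition.

**(U)** For each $k$, the conditional law of $\xi_k$ given $\xi_{-k}$ is symmetric about zero, and it is unimodal whenever $\xi_{-k}\ne0$.

A unimodal law may have an atom at zero. Thus (U) holds in the mutually exclusive model with any symmetric slab. It also holds for any prior on the set of active channels, provided the active coordinates have conditionally independent symmetric unimodal laws.

**Theorem 5.1.** *Assume (U). Put $\sigma_k^2=\operatorname{Var}_0(X_k\mid X_1,\dots,X_{k-1})$, and let $D$ be diagonal with $D_{kk}\ge\sigma_k^2$. Then*
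$$\beta_\Sigma(\alpha)\le\beta_D(\alpha)\qquad(0<\alpha<1).$$
*In particular, $\beta_\Sigma\le\beta_I$ for every correlation matrix $\Sigma$.*

*Proof.* Rescaling the coordinates preserves (U), so assume $D=I$. Define
$$\mathcal R_\Sigma(K)=\min_\alpha\{K\alpha+\beta_\Sigma(\alpha)\}=E_0\min(B_\tau,K)=1-E_0(B_\tau-K)_+.\tag{12}$$
Since $\beta_\Sigma$ is convex and nonincreasing, $\beta_\Sigma(\alpha)=\sup_{K>0}\{\mathcal R_\Sigma(K)-K\alpha\}$. It is enough to show that $\mathcal R_\Sigma\le\mathcal R_I$.

Write $\Sigma=LL'$ with $L$ lower triangular and $L_{kk}=\sigma_k\le1$. The mean $t=L^{-1}\theta$ of $L^{-1}X$ has coordinates
$$t_k=\theta_k/\sigma_k+m_k,$$
where $m_k$ is a linear function of $\theta_1,\dots,\theta_{k-1}$. We pass from $\theta$ to $t$ one coordinate at a time. Put
$$t^{(k)}=(t_1,\dots,t_k,\theta_{k+1},\dots,\theta_n),\qquad B^{(k)}(z)=E\exp\{\langle t^{(k)},z\rangle-|t^{(k)}|^2/2\}.$$
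Then $B^{(0)}$ is the Bayes factor under $I$, and $B^{(n)}$ is the Bayes factor under $\Sigma$ in standardized coordinates.

Fix $k$ and $z_{-k}$, and write $y=z_k$. The coordinates other than the $k$th agree in $t^{(k-1)}$ and $t^{(k)}$, and they depend only on $\theta_{-k}$. Hence, for a bounded positive function $w$ of $\theta_{-k}$,
$$B^{(k-1)}=E[w\,e^{\theta_ky-\theta_k^2/2}],\qquad B^{(k)}=E[w\,e^{t_ky-t_k^2/2}].$$
The first function is convex in $y$, and it is even by (U). Up to a null set, it exceeds $K$ exactly on $A=\{|y|>c\}$ for some $c\in[0,\infty]$.

Let $N$ be an independent standard normal variable. Conditionally on $\theta_{-k}$,
$$P(|t_k+N|>c)\ge P(|\theta_k/\sigma_k+N|>c)\ge P(|\theta_k+N|>c).\tag{13}$$
For the first inequality, note that $m_k=0$ if $\theta_{-k}=0$. Otherwise $\theta_k/\sigma_k+N$ is symmetric and unimodal, so shifting it cannot increase the probability of $[-c,c]$. The second inequality holds because $P(|u+N|>c)$ is nondecreasing in $|u|$.

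Multiplying (13) by $w$ and averaging gives $\int_AB^{(k)}\phi\,dy\ge\int_AB^{(k-1)}\phi\,dy$. Therefore
$$\int(B^{(k)}-K)_+\phi\,dy\ge\int_A(B^{(k)}-K)\phi\,dy\ge\int(B^{(k-1)}-K)_+\phi\,dy.$$
Integrate over $z_{-k}$, chain the inequalities for $k=1,\dots,n$, and apply (12). ∎

The adaptive test inherits a guarantee without knowing $\tau$.

**Corollary 5.2.** *Assume (U), and let $\Sigma$ be a correlation matrix. Suppose that some test, which may use the true $\tau$, has error probabilities $(\alpha_0,\beta_0)$ either under $\Sigma$ or under $I$. Then, under $\Sigma$, the test $\hat B\ge K$ has FPP at most $1/K$ and Type II error at most $\beta_0+K\alpha_0$.*

*Proof.* Condition (U) implies symmetry, so (1) applies. Also,
$$P_\tau(\hat B<K)\le P_\tau(B_\tau<K)=E_0[B_\tau;\,B_\tau<K]\le\mathcal R_\Sigma(K)\le\mathcal R_I(K).$$
Now use the first expression in (12). ∎

**Remark 5.3.** For equicorrelation $\rho$ and $k\ge2$,
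$$\sigma_k^2=(1-\rho)\,\frac{1+(k-1)\rho}{1+(k-2)\rho}.$$
Theorem 5.1 thus gives a finite-sample form of the gain in power observed in [3] as $\rho\to1$.

Symmetry is needed in this theorem too. Take $n=2$ and $\xi=e_J$ with $J$ uniform. As $\tau\to0$, we have $1-\mathcal R_\Sigma(1)\sim\tau/\sqrt{4\pi(1+\rho)}$, so positive correlation reduces power.

## 6 Conclusions

For detecting a signal in normal noise of known covariance, the proposal of Chang and Berger works under arbitrary dependence. One may assign prior probabilities to the hypotheses, fit the scale of a symmetric prior to the data, and reject when the Bayes factor reaches $1/\alpha$. The test has level $\alpha$. With a continuous slab, the smaller value (7) suffices, and as $\alpha\to0$ it agrees to first order with the value needed for one hypothesis. Under (U), correlation cannot lower the power of the optimal Bayes test.

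As in [3], the error controlled is that of declaring a signal when there is none. We have not treated errors in locating a signal that is present, or an unknown covariance. Two further questions remain open. The best bound for asymmetric priors lies in $(1/K,2/K]$, but we have not determined it. We also do not know whether, for the normal slab, the single test is exactly the worst case at conventional levels.

## 7 Appendix

### 7.1 Normal theory

**Fact 7.1** (Royen [14]). *Let $\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix}$ be a covariance matrix. For $0\le\rho\le1$, let $(U_\rho,V_\rho)$ be centered normal with covariance $\begin{pmatrix}C_{11}&\rho C_{12}\\\rho C_{21}&C_{22}\end{pmatrix}$. If $A$ and $A'$ are closed symmetric convex sets, then $P(U_\rho\in A,\,V_\rho\in A')$ is nondecreasing in $\rho$.*

Section 2 of [8] proves this monotonicity for nonsingular covariances and centered rectangles. Singular covariances follow by adding $\varepsilon I$ and letting $\varepsilon\to0$. Linear maps then give finite intersections of symmetric strips, and every closed symmetric convex set is a decreasing limit of these.

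**Fact 7.2** (Ville [19]). *A nonnegative martingale with mean one, indexed by a countable set of times, exceeds $K$ at some time with probability at most $1/K$.*

For real Brownian motion $W$, equality holds: $P(\sup_te^{W_t-t/2}>K)=1/K$ for $K\ge1$ (see [12, Chapter II]).

**Fact 7.3.** *If $f$ is locally Lipschitz on $\mathbb R^n$ and $a<b$, then*
$$\int_a^b\phi\big(\Phi^{-1}(\gamma\{f\le u\})\big)\,du\le\int_{\{a<f\le b\}}|\nabla f|\,d\gamma.$$

This is the Gaussian isoperimetric inequality [2] combined with the coarea formula.

### 7.2 Priors that imitate optional stopping

**Lemma 7.4.** *There are finitely supported symmetric random vectors $T_k$, of varying dimension, and finite sets $S_k\subset[1-1/k,1]$ with the following property. Under the null, $\max_{\tau\in S_k}B_\tau$ converges in distribution to a variable $Y$ with $P(Y>y)=1/y$ for $y\ge1$.*

*Proof.* Fix $\sigma>0$. We first construct one block, whose Bayes factor stays near one until $\tau$ is close to one.

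Put $v(\mu)=\cosh(\mu^2)-1$ and $p=\sigma/\sqrt{d\,v(\mu)}$, with $d$ large enough that $p<1$. Let $d$ independent coordinates each equal $0$ with probability $1-p$, and $\pm\mu$ with probability $p/2$ each. The Bayes factor of the block is
$$F_\tau=\prod_{i=1}^d\{1+pY_i(\tau)\},\qquad Y_i(\tau)=\cosh(\tau\mu Z_i)e^{-\tau^2\mu^2/2}-1.$$
The $Y_i(\tau)$ are i.i.d. with mean zero and variance $v(\tau\mu)$. The block has three properties.

1. For $\tau\le a<1$,
$$E(F_\tau-1)^2\le\exp\{\sigma^2v(a\mu)/v(\mu)\}-1.$$
The right side tends to zero as $\mu\to\infty$, uniformly in $d$.
2. For fixed $\mu$ and $d\to\infty$, we have $p\max_i|Y_i(1)|\to0$ in probability. Hence
$$\log F_1=p\sum_iY_i(1)-\tfrac12(1+o_P(1))\,p^2\sum_iY_i(1)^2$$
converges in distribution to $N(-\sigma^2/2,\sigma^2)$.
3. For fixed $\mu$ and $d$, we have $F_\tau\to F_1$ pointwise as $\tau\uparrow1$.

Now fix $m$, $\tau_0<1$ and $\varepsilon>0$. We choose blocks and scales recursively for $j=1,\dots,m$. By properties 1 and 2, choose block $j$ so that $E(F^{(j)}_\tau-1)^2\le\varepsilon$ for all $\tau\le\tau_{j-1}$, and so that the law of $\log F_1^{(j)}$ is within Lévy distance $\varepsilon$ of $N(-\sigma^2/2,\sigma^2)$. By property 3, choose $\tau_j\in(\tau_{j-1},1)$ so that
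$$P(|F^{(j)}_\tau-F_1^{(j)}|>\varepsilon)\le\varepsilon\qquad(\tau_j\le\tau\le1).$$

Place the blocks independently on disjoint sets of coordinates, so that $B_\tau=\prod_jF_\tau^{(j)}$. At $\tau_j$, the first $j$ factors are close in probability to their values at $1$, and the remaining factors are close to one. As $\varepsilon\to0$, the vector $(B_{\tau_j})_{j\le m}$ therefore converges in distribution to
$$\big(\exp\{W_{j\sigma^2}-j\sigma^2/2\}\big)_{j\le m}.$$
As $\sigma\to0$ and $m\sigma^2\to\infty$, the maximum of this vector converges to $\sup_te^{W_t-t/2}$, which has the required law. A diagonal choice with $\tau_0=1-1/k$ completes the proof. ∎
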